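# Trees and Paths: A Classification of Autobahn Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

An Autobahn network places a neuron on every copy of some chosen template graphs and exchanges higher-order activations between overlapping copies. We determine how its expressive power depends on the shapes of the templates. Among families of connected templates closed under topological minors, one family is at least as expressive as another exactly when it contains all of the other's trees. In particular, stars and paths are incomparable, and a family can replace all others only if it contains every tree. On graphs of bounded degree and bounded treewidth, which include typical molecules, this hierarchy collapses. There, every Autobahn with connected templates is matched by one that uses only paths, whose length depends neither on the size of the graph nor on the depth of the network.

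## 1 Introduction

Message-passing neural networks are limited by the Weisfeiler–Leman test [2, 3]. Networks that store activations on all $k$-tuples of nodes overcome this limit [3, 4], but they need $n^k$ neurons on a graph with $n$ nodes. Thiede, Zhou and Kondor [1] proposed a sparse alternative, Autobahn, which keeps only the tuples that form copies of selected templates. They observed that message passing corresponds to star templates, and they built a molecular architecture from paths and cycles. Their paper closes by asking how the choice of templates matters: whether stars are optimal, and whether some other templates are "generic", serving a wide variety of graphs.

Much is now known about individual choices. Substructures have been used to compute or update node features [5, 6, 7], and there are expressivity results for networks built on rings [10] and on paths [11, 12, 13]. Networks on sparse sets of tuples have been arranged in hierarchies by the size of the tuples and their number of components [8, 9]. Homomorphism counts characterize several higher-order architectures exactly [14]. To our knowledge, none of this work determines when the higher-order activations carried by one shape can be replaced by those of other, possibly much larger, shapes.

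In this work, we answer that question for all families of connected templates closed under topological minors. We fix the templates and allow arbitrary depth, as in the Weisfeiler–Leman hierarchy. In Section 3 we show that the power of a family is determined by the trees it contains, and that different sets of trees always give different power. On arbitrary graphs, then, no restricted collection of tree shapes is generic. In Section 4 we show that the answer changes for graphs of bounded degree and treewidth. There, paths alone are generic, and they form the smallest closed family with this property.

## 2 Autobahn Networks

Input graphs are finite and simple, and their nodes carry labels. A *template* is a connected unlabeled graph. An Autobahn layer narrows each activation to the nodes shared with an overlapping local graph, promotes it to that graph, aggregates the results, and applies a map equivariant to the template's automorphism group [1].

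### 2.1 Color refinement on templates

Let $\mathcal T$ be a finite set of templates. A *neuron* of a graph $G$ is a template $T\in\mathcal T$ together with an injective homomorphism $a:T\to G$. A copy of $T$ thus gives one neuron for each automorphism of $T$. The *overlap* of two neurons is
$$\operatorname{ov}(a,b)=\{(i,j):a(i)=b(j)\}.$$

**Definition 1.** The color $c^0(a)$ records the template, the label of each $a(i)$, and which pairs $a(i),a(j)$ are adjacent in $G$. Subsequent colors are
$$c^{t+1}(a)=\Big(c^t(a),\ \{\!\{(\operatorname{ov}(a,b),c^t(b)) : \operatorname{ov}(a,b)\ne\emptyset\}\!\}\Big).$$
The *stable color* of $a$ is the sequence $(c^t(a))_{t\ge0}$. We write $G\equiv_{\mathcal T}H$ if the two graphs have the same multiset of colors for every $t$. Otherwise $\mathcal T$ *separates* them.

A narrowed and promoted activation depends only on the sender's activation and on the overlap. The colors therefore determine everything an Autobahn computes. Conversely, a one-hot encoding of the sender's colors, once narrowed and promoted, reveals both those colors and the overlap. With enough channels and injective aggregation, an Autobahn reproduces the refinement on any finite set of graphs. As is customary, we take the refinement as our measure of expressivity. Implementations that transmit only node features may be weaker.

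### 2.2 Comparing families of templates

Each network uses finitely many templates, but a design principle such as "use paths" offers infinitely many.

**Definition 2.** A family $\mathcal T$ *dominates* a family $\mathcal S$ on a class of graphs if, for every finite $\mathcal S_0\subseteq\mathcal S$, some finite $\mathcal T_0\subseteq\mathcal T$ separates every pair in the class that $\mathcal S_0$ separates. It is *generic* on the class if it dominates the family of all templates.

**Definition 3.** A nonempty family is *closed* if, whenever one of its members contains a subdivision of a template $S$ as a subgraph, $S$ is also a member.

Paths, stars, trees with at most $\ell$ leaves, connected planar graphs, and connected graphs with at most $k$ nodes all form closed families. So do the paths and cycles with at most six nodes.

## 3 Expressivity of Templates

**Theorem 1.** *Let $\mathcal S$ and $\mathcal T$ be closed families. Then $\mathcal T$ dominates $\mathcal S$ on the class of all graphs if and only if every tree in $\mathcal S$ belongs to $\mathcal T$.*

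Sufficiency holds because a spanning tree can do the work of any template. Necessity follows from a statement that needs no closure assumption.

**Proposition 1.** *For every tree $S$ with at least two nodes and every $L$, there are two graphs that are separated by the subtrees of $S$, but not by the set of all templates with at most $L$ nodes that contain no subdivision of $S$.*

Proofs are given in Section S1 of the supplement. We hide a parity condition in distant places, one for each leaf of $S$, so that checking it requires a neuron that touches all of them. Every small connected subgraph that does so must branch as $S$ does. The parity gadgets are those of Cai, Fürer and Immerman [15], in the form used in [17], and moving the parity defect away from the observer is a standard argument [16]. What we add is a geometry that detects the observer's shape.

Theorem 1 shows that a closed family is generic on all graphs exactly when it contains every tree. Stars and paths are incomparable, and trees with at most $\ell$ leaves form a strict hierarchy in $\ell\ge2$. Cycles contribute only through their spanning paths.

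The classification is much finer than a hierarchy by size. Take all trees with fewer than $k$ nodes and add any set of trees with $k$ nodes. Each choice gives a closed family, and no two have the same power. The number of distinct levels of expressivity is therefore at least doubly exponential in $k$.

## 4 Paths on Molecular Graphs

Molecular graphs have small degree, and typically very small treewidth [23]. Let $\mathcal G(\Delta,w)$ be the class of graphs with maximum degree at most $\Delta$ and treewidth at most $w$, where $\Delta,w\ge2$. Ring sizes are unrestricted. Let $\mathcal P_L$ be the set of paths with at most $L$ nodes.

**Theorem 2.** *For all $k,\Delta,w$ there is an $L$ with the following property. For every set $\mathcal T$ of templates with at most $k$ nodes and all $G,H\in\mathcal G(\Delta,w)$,*
$$G\equiv_{\mathcal P_L}H\quad\Longrightarrow\quad G\equiv_{\mathcal T}H .$$
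*Moreover, a closed family is generic on $\mathcal G(\Delta,w)$ if and only if it contains every path.*

The path network has $O(n)$ neurons. Since the depth of the competing network is unrestricted, its receptive field may be the entire graph, far more than one path can inspect.

The proof occupies Sections S2–S5 of the supplement. Following Dvořák's method [18, 19], we reduce to counting homomorphisms from patterns with small connected bags, as in connected treewidth [20]. We count them by depth-first search, whose key property is that the boundary of each unexplored region lies on one path (compare [21]). Two obstacles arise. The search must forget old parts of its path, although a homomorphism can fold back onto them. Also, the small separators that permit forgetting are not canonical, so an equivariant network cannot select them. We resolve the first by rerouting the path behind a small separator, and the second by averaging over all copies of the search.

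The degree bound is necessary.

**Proposition 2.** *Paths do not dominate the stars with at most five leaves on graphs of treewidth at most $40$.*

## 5 Conclusion

We have classified closed families of Autobahn templates by their expressive power. On arbitrary graphs the order is exactly inclusion between their sets of trees. On graphs of bounded degree and treewidth, paths can replace every other shape, which gives theoretical support to their use for molecules in [1].

Two questions remain open. We do not know whether Theorem 2 holds without the treewidth bound. In addition, our $L$ comes from a compactness argument, so we make no claim that the path lengths used in practice suffice.

### 5.1 Broader Impacts

These results concern what a network can distinguish. A template that is redundant in this sense may still improve training or generalization, so the theorems do not replace empirical validation.

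---

# Supplement

We write $N(C)$ for the set of nodes outside $C$ that have a neighbor in $C$.

## S1 Proof of the Classification

### S1.1 Reduction to Proposition 1

Suppose every tree in $\mathcal S$ belongs to $\mathcal T$. Given a finite $\mathcal S_0\subseteq\mathcal S$, let $\mathcal T_0$ contain a spanning tree of each of its members. The neurons of $S\in\mathcal S_0$ are precisely the neurons of its spanning tree whose initial color shows the remaining edges of $S$. By induction on $t$, their $\mathcal T_0$-colors determine their $\mathcal S_0$-colors. Hence $\mathcal T$ dominates $\mathcal S$.

Conversely, suppose a tree $S$ lies in $\mathcal S\setminus\mathcal T$. It has at least two nodes, its subtrees belong to $\mathcal S$, and no member of $\mathcal T$ contains a subdivision of it. Proposition 1 then applies to every finite subset of $\mathcal T$.

### S1.2 A parity construction

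Let $B$ be a connected graph with at least one edge. Obtain $B^+$ by adding new vertices, called *hubs*, and edges incident with them. For $\sigma:V(B)\to\mathbb F_2$, define a graph as follows.

- Its nodes are the hubs and the pairs $(v,x)$, where $v\in V(B)$ and $x$ assigns bits with sum $\sigma(v)$ to the edges of $B$ at $v$.
- Nodes $(u,x)$ and $(v,y)$ are adjacent if $uv\in E(B)$ and $x(uv)=y(uv)$.
- A hub $h$ is adjacent to $(v,x)$ if $hv\in E(B^+)$. Edges between hubs are as in $B^+$.
- The label of $(v,x)$ is $v$, and each hub is its own label.

Write $G_0$ for the graph with $\sigma=0$, and $G_v$ for the graph where $\sigma$ is $1$ only at $v$. Flipping the bits along a path of $B$ from $u$ to $v$ is an isomorphism $G_u\to G_v$. It fixes every node whose label is not on that path.

The *type* of a neuron consists of its template and the labels at its positions.

**Lemma 1.** *Suppose that every type $\tau$ of a $\mathcal T$-neuron in these graphs is assigned a vertex $v(\tau)\in V(B)$ that is not among its labels. Suppose also that any $v(\tau)$ and $v(\tau')$ are joined by a path of $B$ avoiding the labels common to $\tau$ and $\tau'$. Then $G_0\equiv_{\mathcal T}G_v$ for every $v$.*

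*Proof.* The graphs $G_0$ and $G_{v(\tau)}$ coincide outside the nodes labeled $v(\tau)$. They therefore have the same neurons of type $\tau$, with the same initial colors. We show by induction on $t$ that each such neuron $a$ has the same color $c^t$ in both.

Fix a type $\tau'$ and a nonempty set $o$ of pairs of positions. Consider the multiset of colors $c^t(b)$ of the neurons $b$ of type $\tau'$ that satisfy $b(j)=a(i)$ for all $(i,j)\in o$. If $o$ pairs positions with different labels, this multiset is always empty. Otherwise, the prescribed nodes $a(i)$ have labels common to $\tau$ and $\tau'$. By induction, the multiset is the same in $G_0$ and $G_{v(\tau')}$. It is also the same in $G_{v(\tau')}$ and $G_{v(\tau)}$, because an isomorphism between them fixes the prescribed nodes.

This treats the condition $\operatorname{ov}(a,b)\supseteq o$. Inclusion–exclusion gives the same conclusion for $\operatorname{ov}(a,b)=o$, completing the induction. Since all the $G_v$ are isomorphic, the color multisets of $G_0$ and $G_v$ agree type by type. ∎

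### S1.3 Proof of Proposition 1

**Paths.** Let $S$ be a path with $m$ nodes. For $m=2$, compare an edge with two isolated nodes. For $m\ge3$, put $M=2m-2$ and compare two disjoint $M$-cycles with one $2M$-cycle. In both cases all labels are equal.

Only the $M$-cycles contain two copies of $S$ that overlap exactly in their two ends, so $S$ separates the pair. A template that occurs in either graph and does not contain $S$ is a path with at most $m-1$ nodes. Such a path has no chords, and two that overlap cover fewer than $M$ nodes. The overlaps seen by a neuron are therefore the same in both graphs. By induction its color depends only on its length, and the graphs have equally many neurons of each length.

**The construction for other trees.** Now suppose $S$ is not a path. Its internal vertices will be the hubs. To form $B$, join every two leaves $i,j$ of $S$ by $L+1$ new, internally disjoint paths, called *links*. The interior of each link consists of consecutive *stretches* of $L$ vertices, one for each hub on the $i$–$j$ path of $S$, in order. To form $B^+$, add $S$ itself and join each hub to all vertices of its stretches. We compare $G_0$ with $G_v$, where $v$ is a leaf of $S$.

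**The subtrees of $S$ separate the pair.** Call a property of tuples of nodes *learned* if, for some $t$, the color $c^t$ of any neuron tells which tuples of its positions have the property, by the same rule in both graphs. Labels and adjacency are learned, as are Boolean combinations of learned properties. If $R(x,x',x'')$ is learned and every triple satisfying it lies in a neuron, then $\exists x'\,R(x,x',x'')$ is learned one round later.

Fix a link from $i$ to $j$. Each node labeled by a vertex of this link carries one bit for the link, and nodes with consecutive labels are adjacent exactly when their bits agree. Choose a hub $h^*$ of degree at least three in $S$ on the $i$–$j$ path.

For an interior vertex $y$ of the link, let $E_y(x,x')$ say that $x$ and $x'$ have labels $i$ and $y$ and carry the same bit. For the first $y$, this follows from labels and adjacency. We pass from $y$ to its successor $y'$ by quantifying over $x'$ in the triples $(x,x',x'')$ such that $E_y(x,x')$ holds and $x''$ is a neighbor of $x'$ labeled $y'$. These triples lie in neurons:

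- If $y$ is in the stretch of a hub $h$ before $h^*$, use the path from $x$ through the hubs to $h$, followed by $x'$ and $x''$. It is no longer than the $i$–$j$ path of $S$.
- If $y$ and $y'$ are in the stretch of $h^*$, use the path from $x$ through the hubs to $h^*$, with $x'$ and $x''$ attached to $h^*$.

Thus $E_y$ is learned throughout the stretch of $h^*$, and the same holds starting from $j$. Three nodes labeled $i$, $j$ and a vertex of that stretch lie in a copy of the $i$–$j$ path with one extra leaf at $h^*$. This is again a subtree of $S$. Hence agreement of two nodes labeled $i$ and $j$ on the link is learned.

A neuron with template $S$ can now recognize a choice of one node for each leaf label that agrees on every link. In $G_0$ the all-zero choice works. In $G_v$ there is no such choice, since the sum of all its bits would equal $1$ while counting each link twice.

**A small neuron that contains every leaf label contains a subdivision of $S$.** Let $J$ be the copy of its template, with at most $L$ nodes. Every stretch has a vertex that is not a label in $J$. Delete one such vertex from each stretch.

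Each component of what remains of $B$ either contains exactly one leaf $i$, or lies between the deleted vertices of two consecutive stretches, belonging to hubs $h,h'$. Assign it to the edge of $S$ at $i$, or to $hh'$, respectively. Let $Z_e$ consist of the nodes of $J$ whose labels lie in components assigned to $e$. The sets $Z_e$ are disjoint, and the only neighbors of $Z_e$ in $J$ are hubs that are ends of $e$.

Choose a node $x_i\in J$ with label $i$ for each leaf, and put $x_h=h$ for each hub. Consider a path in $J$ between $x_i$ and $x_j$, for distinct leaves $i,j$. Its first and last hubs are the neighbors of $i$ and $j$ in $S$, and consecutive hubs on it are adjacent in $S$. It therefore visits exactly the hubs of the $i$–$j$ path, in order. Every edge $e=uu'$ of $S$ lies on a path between leaves, so $J$ contains an $x_u$–$x_{u'}$ path with interior in $Z_e$. Together these paths form a subdivision of $S$.

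**The other templates do not separate the pair.** If a template has at most $L$ nodes and contains no subdivision of $S$, each of its types $\tau$ therefore omits some leaf $v(\tau)$. If $v(\tau)\ne v(\tau')$, one of the $L+1$ links between them has no interior vertex among the labels of $\tau$. Neither end of this link is a label common to $\tau$ and $\tau'$. Lemma 1 applies. ∎

### S1.4 Proof of Proposition 2

Use the same construction for the star with five leaves, but with only one link for each pair of leaves. Then $B$ is a subdivision of $K_5$, each label belongs to at most eight nodes, and there is one hub. The graphs thus have treewidth at most $40$. The substars separate them as before.

Removing the hub from a path with at most $L$ nodes leaves at most two subpaths. The labels of each lie within one branch vertex of $B$ and the interiors of its links. Choose such a branch vertex for each subpath, and call the remaining branch vertices *free* for the type. Links between free vertices avoid the labels of the type.

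Let $v(\tau)$ be any free vertex. Each type has at least three free vertices, so any two types share one. Passing through it gives the path required by Lemma 1. ∎

## S2 Reduction to Patterns

A *$k$-pattern* is a connected graph $F$, some of whose nodes carry labels, with a tree decomposition in which every bag is a connected set of at most $k$ nodes and adjacent bags intersect. Homomorphisms must preserve the labels that are present.

**Lemma 2.** *If $\hom(F,G)=\hom(F,H)$ for all $k$-patterns $F$, then $G\equiv_{\mathcal T}H$ for every set $\mathcal T$ of templates with at most $k$ nodes.*

*Proof.* For $T\in\mathcal T$, consider the $k$-patterns $F$ that contain $T$ and have $V(T)$ as a bag. Let $\hom(F;a)$ count the homomorphisms extending a neuron $a$. Let $\mathcal A_T$ be the real span of these functions on the finite set of $T$-neurons of $G$ and $H$.

Gluing patterns along $V(T)$ multiplies the functions. (Here and below, a loop or a conflict of labels gives the zero function.) Thus $\mathcal A_T$ is an algebra containing the constants. By polynomial interpolation, it contains the indicator of each level set of each of its members.

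We claim that it contains the indicator of every color. For $c^0$, add single edges or labels to $T$ and take products and complements. For the inductive step, it suffices to show that
$$a\longmapsto\sum_{b:\ \operatorname{ov}(a,b)=o}\hom(F;b)$$
belongs to $\mathcal A_T$, where $b$ ranges over the neurons of a template $S$, the pattern $F$ is one of those defining $\mathcal A_S$, and $o\neq\emptyset$.

Glue $T$ to $F$ along $o$, making $V(T)$ a new bag adjacent to $V(S)$. The sum counts the homomorphisms of this pattern that extend $a$ and are injective on $V(T)\cup V(S)$. By Möbius inversion, it is a linear combination of homomorphism counts of quotients that identify nodes within $V(T)\cup V(S)$, but no two nodes of $T$. Identifications within two adjacent bags preserve the tree decomposition, keep all bags connected, and enlarge none. This proves the claim.

Finally, Möbius inversion on $V(T)$ expresses $\sum_a\hom(F;a)$ as a linear combination of homomorphism counts of $k$-patterns. Each color therefore occurs equally often in $G$ and $H$. ∎

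Fix a $k$-pattern $F$ and its decomposition. Call a nonempty set $Z\subseteq V(F)$ *compact* if the bags meeting it form a subtree. Call $C$ *admissible* if it is a component of $F-Z$ for some compact $Z$. Single nodes are compact, and admissible sets have $N(C)\neq\emptyset$.

**Lemma 3.** *Every admissible $C$ has a connected subset $W$ such that:*

1. *every node of $N(C)$ has a neighbor in $W$;*
2. *every node of $W$ is joined to $N(C)$ by a path through $C$ of length at most $2k$;*
3. *for every $Z'\subseteq W$, the components of $C-Z'$ are admissible.*

*Proof.* Let $\mathcal B_0$ be the subtree of bags meeting $Z$, and let $\mathcal B_1$ consist of these bags and their neighbors. Let $W$ be the set of nodes of $C$ in bags of $\mathcal B_1$.

Every edge at $Z$ lies in a bag of $\mathcal B_0$, which gives (1). Bags are connected and adjacent bags intersect, which gives (2). The set $Z\cup Z'$ is compact, which gives (3).

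To see that $W$ is connected, take a path in $C$ between two of its nodes. The bags meeting a maximal subpath outside $W$ all lie in one component of the decomposition tree minus $\mathcal B_1$. That component is attached to a single bag of $\mathcal B_1\setminus\mathcal B_0$, which contains the nodes just before and after the subpath. This bag is connected and misses $Z$, so it lies in $W$ and provides a detour. ∎

For $\beta:N(C)\to V(H)$, let $\hom(C,\beta)$ count the maps $\varphi:C\to V(H)$ such that $\varphi\cup\beta$ preserves all labels in $C$ and all edges with an end in $C$.

## S3 What Path Colors Determine

From now on, colors are stable $\mathcal P_L$-colors. We view a path with $m$ nodes as a map $P$ on $\{1,\dots,m\}$. Its color determines the multiset of overlaps and colors of the paths that meet it.

**Lemma 4.** *Suppose $P$ in $G$ and $P'$ in $H$ have the same color, and their $r$-neighborhoods each have at most $L$ nodes. Then $P\mapsto P'$ extends to an isomorphism of these neighborhoods.*

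*Proof.* Let $C$ be a connected set in any partially labeled graph, with $N(C)\ne\emptyset$, and let $\alpha:N(C)\to\{1,\dots,m\}$. We first show by induction on $|C|$ that the color of a path $P$ with $m$ nodes determines $\hom(C,P\alpha)$ whenever $m+|C|\le L$.

Passing to a prefix, we may assume that $\alpha$ takes the value $m$. Choose $q\in C$ adjacent to a node sent to $m$. The image $x$ of $q$ either lies on $P$ or extends it to a path $Px$. For each $x$, the count is an indicator, read from the initial color of $P$ or $Px$, times a product over the components of $C-q$. By induction, it is determined by the color of $P$ or $Px$. The color of $P$ determines the multiset of colors of its extensions, and hence the sum over $x$.

Apply this to the quotients of the $r$-neighborhood of $P$ that keep the nodes of $P$ distinct. Möbius inversion shows that the neighborhood has an injective homomorphism into $H$ extending $P\mapsto P'$, since it has one into $G$ fixing $P$. The image lies in the $r$-neighborhood of $P'$. By symmetry, the two neighborhoods have equally many nodes and edges, so the map is an isomorphism. ∎

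Let $\beta:I\to V(H)$ be a map from a nonempty finite set whose image lies on a path with at most $L$ nodes. Its *profile* is
$$\chi(\beta)=\{\!\{(\text{color of }P,\ P^{-1}\beta): P\text{ is such a path}\}\!\}.$$

**Lemma 5.** *Any one element of $\chi(\beta)$ determines $\chi(\beta)$. The profile determines the profiles of all nonempty restrictions and reindexings of $\beta$. For $I'\supseteq I$, it also determines the number of extensions of $\beta$ to $I'$ with a given profile.*

*Proof.* All the paths in the profile overlap one another. Given one of them, its color lists the others and their overlaps with it. This proves the first two statements.

For the third, choose an element $(\kappa,\pi)$ of the given profile, with multiplicity $\mu$. Each path $P$ of color $\kappa$ with $P\pi|_I=\beta$ yields an extension $P\pi$ with that profile, and each such extension arises $\mu$ times. The number of these paths is recorded in $\chi(\beta)$. ∎

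## S4 Construction of Frames

Fix $k,\Delta,w$, and write $\mathcal G=\mathcal G(\Delta,w)$ and $d=2w+2$. A frame is a bounded search that starts from a short path and returns to short paths on every unfinished branch.

**Definition 4.** A *$p$-frame* around a path $P_0$ in $G$ is a connected induced subgraph $\Gamma\supseteq P_0$ together with a rooted tree of *regions*. Each region $D$ is a connected subset of $V(\Gamma)$ and has a *cut* $Q_D\subseteq D$. The root is $V(\Gamma)$, with cut $V(P_0)$. If $Q_D\ne\emptyset$, the children of $D$ are the components of $D-Q_D$. If $Q_D=\emptyset$, then $D$ is *terminal* and has no children.

Write $\partial D$ for the set of neighbors of $D$ in $\Gamma-D$, and put $Y_D=\partial D\cup Q_D$. We require:

- **F1.** Every $Y_D$ lies on a path of $\Gamma$.
- **F2.** Every node of $G$ within distance $2k$ of a cut belongs to $\Gamma$.
- **F3.** If $D$ is terminal, then $\partial D$ is disjoint from $P_0$ and lies on a path of $\Gamma$ with at most $p$ nodes.

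Note that $\partial D'\subseteq Y_D$ for every child $D'$ of $D$. In particular, each $Y_D$ consists of nodes of cuts.

Long cycles can force arbitrarily long detours. The next lemma finds a scale at which this does not interfere with the search. For a graph $K$ with a distinguished set $K^1$, let $K^r$ be the set of nodes within distance $r-1$ of $K^1$, and let $K^0=\emptyset$.

**Lemma 6.** *There is a $\rho_0=\rho_0(k,\Delta,w)$ with the following property. If $K$ has maximum degree at most $\Delta$ and $|K^1|\le d\Delta$, there are integers $0=r_0<r_1<\dots<r_{2d}$ with $\rho:=r_{2d}+2k\le\rho_0$ such that, for all $1\le i\le2d$ and $Z\subseteq K^{r_{i-1}}$:*

*Any two nodes of $K^{r_{i-1}+1}-Z$ that are connected in $K^\rho-Z$ are connected in $K^{r_i}-Z$.*

*Proof.* First let $K$ be any such graph, finite or infinite. Given $r_{i-1}$, there are only finitely many sets $Z$ and pairs of nodes to consider. Choose $r_i>r_{i-1}$ so large that each pair connected in $K-Z$ is connected in $K^{r_i}-Z$. Thus some value of $\rho$ works for $K$.

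Whether a value $\rho$ works depends only on the isomorphism type of the subgraph on $K^\rho$ with $K^1$ marked, and there are finitely many such types for each $\rho$. If there were no uniform bound, König's lemma would give a graph for which no value works, a contradiction. ∎

**Lemma 7.** *There are $p$ and $s$, depending only on $k,\Delta,w$, such that every path with at most $p$ nodes in a graph of $\mathcal G$ has a $p$-frame with at most $s$ nodes.*

*Proof.* Set $p=d+d\Delta^{\rho_0+1}$, and let $P_0$ be such a path in $G$.

**The subgraph.** There is a set $U$ containing $P_0$ and its neighbors, with $|U|\le d(\Delta+1)p$, such that each component of $G-U$ has at most $d$ neighbors. This is the standard ancestor closure [22]. In a rooted tree decomposition of width at most $w$, mark a bag for each required node, close under lowest common ancestors, and let $U$ be the union of the marked bags. The closure at most doubles their number, and each remaining subtree borders at most two of them.

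For each component $K$ of $G-U$, let $K^1$ consist of its nodes adjacent to $U$, and apply Lemma 6. The radii depend on $K$. Let $\Gamma$ be the component containing $P_0$ of the subgraph induced by $U\cup\bigcup_K K^{\rho}$. We have $|N(K)\cup K^\rho|\le p$, and at most $\Delta|U|$ components are adjacent to $U$. Hence $|V(\Gamma)|\le s:=d(\Delta+1)p(1+\Delta p)$.

**The regions.** Each non-root region $D$ receives a path $P_D$ in $\Gamma-D$ containing $\partial D$. The children of the root receive $P_0$. We then apply one of two rules.

1. *If $D$ meets $U$*, truncate $P_D$ at its last node in $\partial D$. Extend it from there through $D$ until it first reaches a node of $D\cap U$. Let $Q_D$ be the set of new nodes.
2. *If $D$ misses $U$*, it lies in a single component $K$. Trim $P_D$ so that both ends are in $\partial D$. If it now lies within $K\cup N(K)$, make $D$ terminal. Otherwise, take two nodes of $\partial D$, consecutive along $P_D$, between which it leaves $K\cup N(K)$. Replace the part between them by a path with nonempty interior $Q_D\subseteq D$.

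The resulting path contains $Y_D$ and misses $D-Q_D$, and we pass it to the children. This gives F1. For a terminal region, the path lies in $N(K)\cup K^\rho$, and $D$ contains no neighbor of $P_0$ because it misses $U$. This gives F3.

**Keeping the cuts away from the edge of $\Gamma$.** Under either rule, $Q_D\setminus U$ is empty or is a path in one component $K$. In the latter case, say that $D$ *works in* $K$.

On any branch of the tree, at most $2d$ regions work in a given $K$. Under Rule 1, each adds a new node of $N(K)$ to the cuts, which can happen at most $d$ times. When Rule 2 first applies, the trimmed path makes at most $d$ excursions outside $K\cup N(K)$, since each starts from a different node of $N(K)$. Each replacement removes at least one excursion and adds none.

We arrange that the $i$th region working in $K$ has $Q_D\cap K\subseteq K^{r_i}$. Let $Z$ be the part of $K$ in the cuts of its proper ancestors. Inductively $Z\subseteq K^{r_{i-1}}$. Both ends of a proposed path $Q_D\cap K$ are adjacent to $U\cup Z$, so they lie in $K^{r_{i-1}+1}$. By Lemma 6 we may connect them within $K^{r_i}-Z$ instead. The replacement stays in $D$, because $D$ is a component of $\Gamma$ minus the cuts of its proper ancestors.

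All cuts now lie in $U\cup\bigcup_K K^{\rho-2k}$, which gives F2. ∎

## S5 Proof of Theorem 2

Take $p$ and $s$ from Lemma 7 and put $L=s\Delta^{s+1}$. In a graph of $\mathcal G$, the $s$-neighborhood of a path with at most $s$ nodes has at most $L$ nodes. In this section, a *frame* is a $p$-frame with at most $s$ nodes in a graph of $\mathcal G$.

### S5.1 Placements

A *placement* of a frame $\Gamma\subseteq G$ in $H\in\mathcal G$ is an injection $\iota:V(\Gamma)\to V(H)$ that preserves labels, adjacency and non-adjacency, and satisfies $\deg_H\iota(v)=\deg_G v$ for all $v$. By F2 and the degree condition, every walk of length at most $2k$ starting in the image of a cut stays in the image of $\Gamma$.

**Lemma 8.** *Let $\emptyset\neq X\subseteq Y_D$. The number of placements extending a map $\beta:X\to V(H)$ depends only on $\chi(\beta)$. So does the number of these placements for which $\chi(\iota|_{Y_D})$ has a prescribed value.*

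*Proof.* Suppose $\chi(\beta)=\chi(\beta')$ and $\beta$ extends to a placement. By F1, its image lies on a path $P$ with at most $s$ nodes. Then $\beta'$ occupies the same positions on a path $P'$ of the same color. Lemma 4 gives an isomorphism of their $s$-neighborhoods taking $\beta$ to $\beta'$.

Every placement extending $\beta$ lies within distance $s-1$ of $P$, where this isomorphism preserves degrees, and the same holds for $\beta'$ and $P'$. Composition with the isomorphism is therefore a bijection between the two sets of placements.

For the second statement, count the extensions of $\beta$ to $Y_D$ by Lemma 5, and apply the first statement to each. ∎

### S5.2 Counting homomorphisms

Fix a $k$-pattern $F$. For an admissible $C$, call $\beta:N(C)\to V(H)$ *tame* if $\beta=\iota\alpha$ for some placement $\iota$ of a frame and some map $\alpha$ into one of its sets $Y_D$. By Lemma 7, every map whose image lies on a path with at most $p$ nodes is tame.

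**Lemma 9.** *Let $C$ be admissible, and let $\beta,\beta'$ map $N(C)$ into graphs of $\mathcal G$. If $\beta$ is tame and $\chi(\beta)=\chi(\beta')$, then $\hom(C,\beta)=\hom(C,\beta')$.*

*Proof.* We use induction on $|C|$.

**Choosing the frame.** If the image of $\beta$ lies on a path with at most $p$ nodes, use a frame around that path, with $\alpha=\beta$. Otherwise use any frame and map $\alpha$ witnessing tameness. Put $X=\alpha(N(C))$. In either case, F3 gives
$$X\not\subseteq\partial D'\quad\text{for every terminal region }D'. \tag{1}$$
Choose a region $D$ with $X\subseteq Y_D$ as close to the root as possible. Then $X$ meets $Q_D$.

**Partitioning the homomorphisms.** Take $W\subseteq C$ from Lemma 3. Let $\iota$ be any placement of the frame, and let $\varphi$ be counted by $\hom(C,\iota\alpha)$. By Lemma 3(2), $\varphi(W)$ lies in the image of $\Gamma$. The set $A=\iota^{-1}\varphi(W)$ is connected, and every node of $X$ has a neighbor in it.

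Suppose $A$ misses $Y_D$. Since it contains a neighbor of $Q_D$, it lies in a child of $D$. Any proper descendant $D'$ of $D$ that contains $A$ has $X\subseteq\partial D'$, and is not terminal by (1). Descending the tree, we therefore reach a unique proper descendant $D'$ that contains $A$ and whose cut meets $A$. These two conditions are equivalent to saying that $A$ meets $Y_{D'}$ but misses $\partial D'$. They also imply that $A$ misses $Y_D$.

Let $n_\iota(Y)$ count the maps $\varphi$ for which $A$ meets $Y$. We have shown that
$$\hom(C,\iota\alpha)=n_\iota(Y_D)+\sum_{D'}\big(n_\iota(Y_{D'})-n_\iota(\partial D')\big), \tag{2}$$
where the sum is over the proper descendants $D'$ of $D$ with $X\subseteq\partial D'$.

**Each term depends on one profile.** Every set $Y$ in (2) satisfies $X\subseteq Y\subseteq Y_E$, where $E$ is $D$ or the relevant $D'$. Inclusion–exclusion gives
$$n_\iota(Y)=\sum_{\emptyset\ne Z\subseteq W}(-1)^{|Z|+1}\sum_{\gamma:Z\to Y}\#\{\varphi:\varphi|_Z=\iota\gamma\}.$$
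The last count vanishes unless $\alpha\cup\gamma$ preserves the labels in $Z$ and the edges from $Z$ to $Z\cup N(C)$. This condition can be checked in $\Gamma$, independently of $\iota$. When it holds, the count equals
$$\prod_{C'}\hom\big(C',\ \iota\circ(\alpha\cup\gamma)|_{N(C')}\big),$$
where $C'$ ranges over the components of $C-Z$.

Each $C'$ is admissible by Lemma 3(3) and is smaller than $C$. Each boundary map is tame, since $\alpha\cup\gamma$ takes values in $Y_E$. By induction and Lemma 5, $n_\iota(Y)$ is a function of $\chi(\iota|_{Y_E})$, and it is the same function for all graphs of $\mathcal G$.

**Averaging.** Since their profiles agree, $\beta$ and $\beta'$ both factor through $\alpha$, giving maps on $X$ with equal profiles. By Lemma 8, the placements with $\iota\alpha=\beta$ and those with $\iota\alpha=\beta'$ are equally numerous, and their number is positive. For each region $E$ in (2), they also have the same distribution of $\chi(\iota|_{Y_E})$.

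Average (2) over each of these two sets of placements. The right sides agree term by term, and the left sides are $\hom(C,\beta)$ and $\hom(C,\beta')$. ∎

### S5.3 Completing the proof

Let $G,H\in\mathcal G$ with $G\equiv_{\mathcal P_L}H$. There is a bijection between their nodes that preserves the colors of one-node paths, and hence preserves labels and profiles.

Let $F$ be a $k$-pattern and choose $z\in V(F)$. The components $C$ of $F-z$ are admissible, and
$$\hom(F,G)=\sum_v\ \prod_C\hom(C,\ z\mapsto v),$$
where $v$ ranges over the nodes compatible with the label of $z$, if it has one. Each map $z\mapsto v$ is tame. Lemma 9 gives $\hom(F,G)=\hom(F,H)$, and Lemma 2 gives $G\equiv_{\mathcal T}H$.

Every family containing all paths is therefore generic on $\mathcal G$. Conversely, if a closed family omits a path, none of its members contains that path. The examples for paths in Section S1.3 lie in $\mathcal G(2,2)\subseteq\mathcal G$ and show that such a family is not generic. ∎
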